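# Asymptotic Normality of Maximum h-Likelihood Estimators via Translation of Random Unknowns

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the h-likelihood estimates fixed unknowns and predicts random unknowns at once. The main asymptotic theorem of Lee and Lee (2023) says that the resulting errors are asymptotically normal, with variance equal to the inverse expected h-information. That statement is false in general: in the Poisson-gamma model, a prediction error standardized in this way has a Student $t$ limit. We prove the theorem with the observed h-information in place of the expected one, under uniform regularity conditions. The proof applies one elementary change of measure twice, first moving the fixed unknowns and then translating the random unknowns. It needs no central limit theorem, Laplace approximation or Bartlett identity, and it does not presuppose normality of the maximum likelihood estimator. We verify the conditions for random intercept and random slope models, at arbitrary relative growth rates of the number and size of clusters. For linear mixed models in this class, we recover the original statement.

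**Keywords:** h-likelihood, observed information, change of measure, prediction of random effects

## 1 Introduction

A predictor of a random effect is useful only if we know the distribution of its error. For fixed unknowns, likelihood theory gives the answer: the maximum likelihood estimator (MLE) is approximately normal, and either the observed or the expected information gives its variance. Lee and Lee (2023) sought the same answer for hierarchical generalized linear models (HGLMs; Lee and Nelder, 1996). Their Theorem 3 asserts three things about maximum h-likelihood estimators (MHLEs). They are consistent, they are asymptotically normal with the inverse expected h-information as variance, and the inverse observed h-information estimates that variance consistently.

Their argument takes as known both the asymptotic normality of the marginal MLE and the concentration of the random effects given the data. It then appeals to the central limit theorem and the Bartlett identities, and approximates the covariance blocks separately, using the delta method. We replace these ingredients by the fact that a density still integrates to one after the random unknowns are translated by a function of the data. This gives the normality of the prediction error and its independence from the MLE in the same step.

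The original statement cannot be proved in its full generality, because its last two assertions fail in one of its own examples. We prove consistency, and joint normality under standardization by the observed h-information. Under our conditions, the original normality assertion follows whenever the original variance assertion is true.

In Section 2, we review earlier work and give the counterexample. In Section 3, we state the main theorem, which allows any design and any dependence among the random effects. In Section 4, we derive its conditions from model assumptions for independent clusters, and Section 5 concludes. Proofs are collected in the Appendix, where Sections B.1–B.3 contain the whole proof of the main theorem.

## 2 Backgrounds

### 2.1 The h-likelihood approach

Let $f_\theta(y,v)$ be the joint density of the data $y$ and the random unknowns $v\in\mathbb R^d$, where $\theta\in\mathbb R^p$ and $p$ is fixed. Limits are taken along a sequence of models in which the number $n$ of random effects, and the least number $m$ of observations on each, tend to infinity. Write
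$$
\ell_e(\theta,v)=\log f_\theta(y,v),\qquad \ell(\theta)=\log f_\theta(y),\qquad \tilde v(\theta)=\arg\max_v\ell_e(\theta,v).
$$
Up to an additive function of $y$, the h-likelihood of Lee and Lee (2023) is
$$
h(\theta,v)=\ell_e(\theta,v)-\ell_e(\theta,\tilde v(\theta))+\ell(\theta). \tag{1}
$$
The MHLEs are therefore the MLE $\hat\theta$ and $\hat v=\tilde v(\hat\theta)$. The h-information is $I(\theta,v)=-\nabla^2h(\theta,v)$, with observed and expected versions $\hat I=I(\hat\theta,\hat v)$ and $\mathcal I_\theta=\mathrm E\,I(\theta,v)$. We also put
$$
J(\theta)=-\nabla^2\ell(\theta),\quad \mathcal J(\theta)=\mathrm E_\theta J(\theta),\quad K(\theta)=-\nabla_v^2\ell_e(\theta,\tilde v(\theta)),\quad D(\theta)=\partial\tilde v/\partial\theta^\top .
$$
An omitted argument means the true $\theta$.

We assume the usual regularity throughout. The true value is an interior point. The densities are positive on a set $\Omega_y\times\mathbb R^d$ free of $\theta$, are three times continuously differentiable in $(\theta,v)$, and may be differentiated twice under the integral sign. The mode $\tilde v(\theta)$ is unique and continuous, and $K$ and $\mathcal J$ are positive definite. By the implicit function theorem, $\tilde v$ is twice continuously differentiable.

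Since $d$ grows and $\mathcal I_\theta$ changes with $(m,n)$, a limit statement requires a target of fixed dimension and a standardization. Let $\xi=(\theta,Cv)$ and $\hat\xi=(\hat\theta,C\hat v)$, where $C$ is non-random and has a fixed number of linearly independent rows. With $C_+=\operatorname{diag}(\mathrm{Id},C)$, define
$$
V(\theta)=C_+I(\theta,\tilde v(\theta))^{-1}C_+^\top,\qquad \hat V=C_+\hat I^{-1}C_+^\top,\qquad \mathcal V=C_+\mathcal I_\theta^{-1}C_+^\top .
$$
Let $L(\theta)$, $\hat L$ and $\mathcal L$ be their lower triangular Cholesky factors, so that $L=\operatorname{chol}(V)$ and $V=LL^\top$. Besides consistency, Lee and Lee's theorem asserts that
$$
\text{(N)}\quad \mathcal L^{-1}(\hat\xi-\xi)\overset d\to N(0,\mathrm{Id}),\qquad\qquad
\text{(V)}\quad \mathcal L^{-1}\hat V\mathcal L^{-\top}\overset p\to \mathrm{Id}.
$$

### 2.2 Existing asymptotic approaches

For generalized linear mixed models, Jiang et al. (2022) proved asymptotic normality of the MLE when $m/n\to0$. Gao et al. (2026) removed the rate restriction for random intercepts, using Laplace expansions. Lyu and Welsh (2022) had treated linear random intercept models without such a restriction.

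For random unknowns, Paik et al. (2015) and Lee and Kim (2020) studied large-sample inference from the h-likelihood. Ning et al. (2024) showed that penalized quasi-likelihood prediction errors can converge to a normal scale mixture when $n/m^2\to0$, and gave a Poisson-normal example. Example 1 below is the same phenomenon for exact MHLEs, in closed form and at all rates.

Our method comes from likelihood theory for fixed unknowns. The idea that a nearly quadratic log-likelihood forces normality is due to Le Cam. It is developed for the MLE by Sweeting (1980) and Geyer (2013). Here we also apply it to data-dependent translations of $v$.

### 2.3 Motivation for the observed h-information

**Example 1 (Poisson-gamma HGLM).** For $i\le n$ and $j\le m$, let $y_{ij}\mid v_i\sim\text{Poisson}(e^{\beta+v_i})$, where the $u_i=e^{v_i}$ are independent $\text{Gamma}(\alpha,\alpha)$ variables with mean one. Suppose that $\alpha$ is known and the true $\beta$ is $0$. This is a case of Example 2 of Lee and Lee (2023). The model is regular, and $h$ satisfies both Bartlett identities exactly.

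Let $c$ be the vector that extracts $\eta_1=\beta+v_1$ from $(\beta,v)$. Section A of the Appendix shows that, as $m,n\to\infty$ at any rates,
$$
\frac{\hat\eta_1-\eta_1}{(c^\top\mathcal I_\theta^{-1}c)^{1/2}}\overset d\to t_{2\alpha}
\qquad\text{and}\qquad
\frac{c^\top\hat I^{-1}c}{c^\top\mathcal I_\theta^{-1}c}\overset p\to\frac1{u_1}. \tag{2}
$$
Thus (N) and (V) both fail. For $\alpha=1/2$ the limit is Cauchy. The information in the first cluster is about $mu_1$, and it remains random however large $m$ is. ∎

## 3 Asymptotic properties of MHLEs

### 3.1 Two elementary lemmas

The first lemma is the familiar prediction variance formula (see Booth and Hobert, 1998; Lee and Lee, 2023), written in triangular form.

**Lemma 1.** *Wherever $J$ is positive definite,*
$$
L=\begin{bmatrix}\Gamma&0\\ CD\Gamma&R\end{bmatrix},\qquad \Gamma=\operatorname{chol}(J^{-1}),\quad R=\operatorname{chol}(CK^{-1}C^\top).
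$$

The second is the form of Le Cam's idea that we need. Every object in it depends on the suppressed index of the sequence.

**Lemma 2.** *For $\|t\|\le1$, let $P_t$ be probability measures with densities $p_t$ having a common support. Suppose that a random vector $X$ of fixed dimension and a random variable $\rho$ satisfy*
$$
\left|\log(p_t/p_0)-t^\top X+\tfrac12\|t\|^2\right|\le\rho\qquad(\|t\|\le1),
$$
*and that $\rho\to0$ in $P_t$-probability, uniformly in $t$. Then $X\overset d\to N(0,\mathrm{Id})$ under $P_0$.*

### 3.2 Asymptotic normality of MHLEs

The conditions R1–R6 of Lee and Lee (2023) concern one pair $(m,n)$ at a time, so they cannot by themselves give a limit theorem. For instance, they allow a linear mixed model with a covariate whose sum of squares stays bounded, and its coefficient has no consistent estimator. Some uniformity has to be assumed. Put
$$
B=\operatorname{chol}(\mathcal J^{-1}),\qquad \theta_s=\theta+Bs,\qquad M=K^{-1}C^\top R^{-\top},
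$$
and let
$$
\varepsilon(w)=M^\top\{\nabla_vh(\theta,w)-K(\tilde v-w)\}
$$
be the Taylor remainder of the score about the mode, in the directions $M$. We require the following for each fixed $r>0$.

- **(U1)** $B\to0$, and $\sup_{\|s\|\le r}\|B^\top J(\theta_s)B-\mathrm{Id}\|\to0$ in $P_{\theta_t}$-probability, uniformly in $\|t\|\le1$.
- **(U2)** $L\overset p\to0$, and $\sup_{\|s\|\le r}\|L^{-1}L(\theta_s)-\mathrm{Id}\|\overset p\to0$.
- **(U3)** $\sup_{\|t\|\le2}\|\varepsilon(v+Mt)\|\overset p\to0$.

These say that the information grows and changes little over a few standard errors. They assume no limiting distribution, and the information about $v$ may remain random. Condition U1 is of the kind used by Sweeting (1980).

As usual under local conditions, the result concerns a root of the likelihood equation. We take $\hat\theta$ to be the root nearest to $\theta$ in the norm $\|B^{-1}\cdot\|$. It is the global maximizer whenever $\ell$ is concave, as in Example 1.

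**Theorem 1.** *Under U1–U3, with probability tending to one, $(\hat\theta,\hat v)$ exists and is a local maximizer of $h$. Moreover,*
$$
\hat\xi-\xi\overset p\to0\qquad\text{and}\qquad \hat L^{-1}(\hat\xi-\xi)\overset d\to N(0,\mathrm{Id}).
$$
*If (V) holds, then so does (N).*

## 4 HGLMs with independent clusters

This section is not used in the proof of Theorem 1. It shows that U1–U3 follow from ordinary assumptions on the model.

Let $v_1,\dots,v_n\in\mathbb R^q$ be independent, with a smooth positive density $g_\lambda$ such that $\nabla_v^2\log g_\lambda$ is negative definite. Given $v$, let the $y_{ij}$, $j\le m_i$, be independent with densities
$$
f_0(y;\phi)\exp[\{y\eta_{ij}-b(\eta_{ij})\}/\phi],\qquad \eta_{ij}=x_{ij}^\top\beta_1+z_{ij}^\top w_i,\qquad w_i=G_i\beta_2+v_i .
$$
Here $b$ is finite on $\mathbb R$ and $b''>0$. The vector $\beta_2$ contains the fixed effects whose covariates lie in the span of the random-effect covariates within each cluster. The intercept of a random intercept model is an example.

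Write $\theta=(\gamma,\tau)$, with within-cluster part $\gamma=(\beta_1,\phi)$ and between-cluster part $\tau=(\beta_2,\lambda)$. Known components are omitted. Let $Q=\operatorname{diag}(m^{-1/2}\mathrm{Id},\mathrm{Id})$ be partitioned in the same way. For some constant $\kappa$, assume the following.

- **(H1)** The $x_{ij}$, $z_{ij}$ and $G_i$ are uniformly bounded, $m\le m_i\le\kappa m$, and $\sum_jz_{ij}z_{ij}^\top\ge(m/\kappa)\,\mathrm{Id}$.
- **(H2)** The functions $\log f_\theta(y_{ij}\mid w_i)$ and $\log f_\theta(w_i)$ are smooth in $\theta$. Each absolute moment under $P_\theta$ of each of their $\theta$-derivatives is bounded, uniformly in $i$, $j$ and $\theta$ near the true value.
- **(H3)** $Q\mathcal JQ\ge(n/\kappa)\,\mathrm{Id}$.

Condition H2 holds for normal, Poisson and binomial responses with normal random effects, and for the Poisson-gamma model. In these cases the derivatives are bounded by polynomials in $|y_{ij}|$, $\|v_i\|$ and $\exp(z_{ij}^\top v_i)$. Condition H3 is positive definiteness of the Fisher information at the standard orders, $mn$ for $\gamma$ and $n$ for $\tau$ (Jiang et al., 2022; Gao et al., 2026).

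**Theorem 2.** *Assume H1–H3, let $C$ select the random effects of a fixed number of clusters, and let $m,n\to\infty$ at any rates.*

*(a) Conditions U1–U3 hold.*

*(b) For every non-random $c\ne0$, we have $c^\top(\hat\xi-\xi)/(c^\top\hat Vc)^{1/2}\overset d\to N(0,1)$.*

*(c) If the responses are normal and $v_i\sim N(0,\Sigma(\lambda))$, then (V) and (N) hold.*

**Example 1 (continued).** Here $\theta=\beta_2$ and $\mathcal J=nm\alpha/(m+\alpha)$, so H1–H3 hold. The failure in (2) is therefore not caused by a lack of uniformity. By Theorem 2(b), Wald intervals for $\beta$, $v_1$ and $\eta_1$ based on $\hat I$ have asymptotically correct coverage. ∎

**Example 2 (linear mixed model).** Let $y_{ij}\mid v_i\sim N(\beta_2+x_{ij}^\top\beta_1+v_i,\phi)$ and $v_i\sim N(0,\lambda)$, with $m_i=m$ and bounded covariates. The quadratic form of $\mathcal J$ at $(a_1,a_\phi,a_2,a_\lambda)$ is
$$
\frac{\sum_{i,j}\{(x_{ij}-\bar x_i)^\top a_1\}^2}{\phi}+\frac{n(m-1)a_\phi^2}{2\phi^2}+\frac{\sum_i(a_2+\bar x_i^\top a_1)^2}{\lambda+\phi/m}+\frac{n(a_\lambda+a_\phi/m)^2}{2(\lambda+\phi/m)^2}.
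$$
Thus H3 holds for large $m$ if the pooled within-cluster covariance matrix of the $x_{ij}$ has eigenvalues bounded away from zero. Lee and Lee's assertions then hold in their original form, with both variance components estimated. ∎

## 5 Conclusion

Joint normality of MHLEs follows from two changes of measure and a triangular factorization. In general the errors must be standardized by the observed h-information. The expected h-information can replace it in the linear mixed models above, but not in the Poisson-gamma model. Theorem 1 does not require independent clusters or a canonical link, but we have verified its conditions only in that setting. Their verification for crossed designs is not attempted here.

# Appendix

## A Details for the Poisson-gamma HGLM (Example 1)

Put $\mu=e^\beta$ and $y_{i+}=\sum_jy_{ij}$. Up to functions of $y$,
$$
\ell_e=\sum_i\{y_{i+}\beta+(y_{i+}+\alpha)v_i-(m\mu+\alpha)e^{v_i}\}.
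$$
Maximizing over $v$ and integrating over $v$ both give $\sum_i\{y_{i+}\beta-(y_{i+}+\alpha)\log(m\mu+\alpha)\}$, again up to functions of $y$. Hence $h-\ell_e$ depends only on $y$, and the MHLEs are
$$
\hat\mu=\bar y,\qquad \hat u_i=\frac{y_{i+}+\alpha}{m\bar y+\alpha}.
$$
Since $\operatorname{Var}(\bar y)=(1/\alpha+1/m)/n$, we have $\bar y\overset p\to1$. All the log-densities are smooth, with supports free of $\beta$ and with derivatives locally dominated by integrable functions.

The h-score in the direction $(a,e)\in\mathbb R\times\mathbb R^n$ is
$$
\sum_i\{(a+e_i)(y_{i+}-m\mu u_i)+\alpha e_i(1-u_i)\}.
$$
It has mean zero and variance $\sum_i\{m\mu(a+e_i)^2+\alpha e_i^2\}$. The quadratic form of the h-information is
$$
\sum_iu_i\{m\mu(a+e_i)^2+\alpha e_i^2\}
=\frac{m\mu\alpha\sum_iu_i}{m\mu+\alpha}\,a^2+(m\mu+\alpha)\sum_iu_i\Big(e_i+\frac{m\mu\,a}{m\mu+\alpha}\Big)^2 .
$$
This form is positive definite, and $\mathrm Eu_i=1$ shows that both Bartlett identities hold. When $\sum_iu_i=n$, the right side gives
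$$
c^\top I^{-1}c=\frac1{m\mu+\alpha}\Big(\frac1{u_1}+\frac{\alpha}{nm\mu}\Big).
$$
Substituting $(\mu,u_i)=(1,1)$ gives $m\,c^\top\mathcal I_\theta^{-1}c\to1$. Substituting $(\bar y,\hat u_i)$, for which $\sum_i\hat u_i=n$, gives $m\,c^\top\hat I^{-1}c\overset p\to1/u_1$.

Next, $\hat\eta_1=\log\{(y_{1+}+\alpha)/m\}+O_p(1/m)$ and $y_{1+}\mid u_1\sim\text{Poisson}(mu_1)$. The normal approximation to the Poisson distribution, applied given $u_1$, yields
$$
\sqrt m(\hat\eta_1-\eta_1)\overset d\to Z/\sqrt{u_1},
$$
where $Z\sim N(0,1)$ is independent of $u_1$. As $2\alpha u_1\sim\chi^2_{2\alpha}$, this proves (2).

In fact, no predictor $\check\eta_1(y)$ attains the variance $c^\top\mathcal I_\theta^{-1}c$ asymptotically. The conditional variance of $\eta_1$ given $y$ is the trigamma function at $y_{1+}+\alpha$, which exceeds $1/(y_{1+}+\alpha)$. Fatou's lemma then gives
$$
\liminf m\operatorname{Var}(\check\eta_1-\eta_1)\ge\mathrm E(1/u_1)>1.
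$$
This agrees with the known lack of asymptotic tightness of the Bayesian Cramér-Rao bound (see Aharon and Tabrikian, 2024).

## B Proofs

### B.1 Proof of Lemma 1

By (1), $h(\theta+\delta a,\cdot)$ attains its maximum $\ell(\theta+\delta a)$ at $\tilde v+\delta Da+o(\delta)$. Expanding about that point,
$$
h(\theta+\delta a,\tilde v+\delta e)=\ell(\theta+\delta a)-\tfrac12\delta^2(e-Da)^\top K(e-Da)+o(\delta^2).
$$
So $I(\theta,\tilde v)$ has the quadratic form
$$
a^\top Ja+(e-Da)^\top K(e-Da). \tag{3}
$$
Its inverse is the covariance matrix of $(a,Da+e')$ for independent $a\sim N(0,J^{-1})$ and $e'\sim N(0,K^{-1})$. Applying $C$ to the second component gives the stated factor. ∎

### B.2 Proof of Lemma 2

Choose $\delta\to0$ so slowly that the event $G=\{\rho\le\delta\}$ satisfies $\inf_tP_t(G)\to1$. For $\|t\|\le1$,
$$
\mathrm E_0\big(e^{t^\top X}\mid G\big)=e^{\|t\|^2/2+O(\delta)}\,\frac{P_t(G)}{P_0(G)}\to e^{\|t\|^2/2}.
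$$
Convergence of moment generating functions near zero implies convergence in distribution (Curtiss, 1942, applied to each linear combination). Since $P_0(G)\to1$, the conditioning can be dropped. ∎

### B.3 Proof of Theorem 1

Put
$$
U=B^\top\nabla\ell(\theta),\qquad W=R^{-1}C(\tilde v-v)=M^\top K(\tilde v-v).
$$

*Step 1: move $\theta$.* By Taylor's formula, Lemma 2 applies to $p_t=f_{\theta_t}(y)$ and $X=U$, with $\rho$ the supremum in U1 for $r=1$. Hence $U\overset d\to N(0,\mathrm{Id})$.

Suppose that $\|U\|<r/4$ and that the supremum in U1 is at most $1/2$. Then $\ell(\theta_s)$ is strictly concave on $\|s\|\le r$, and on the boundary $\ell(\theta_s)-\ell(\theta)\le r\|U\|-r^2/4<0$. So the ball contains exactly one stationary point $\hat s$, which is a maximum. The limiting probability of this event tends to one as $r\to\infty$. Thus $\hat\theta=\theta_{\hat s}$ with $\hat s=O_p(1)$. By U1, the likelihood equation reads $U=\{\mathrm{Id}+o_p(1)\}\hat s$, so $\hat s=U+o_p(1)$.

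*Step 2: translate $v$.* Let $A$ be any event determined by $y$ with $\liminf P_\theta(A)>0$. Since $M$ depends only on $y$,
$$
p_t(y,v)=f_\theta(y,v+Mt)\,1_A(y)/P_\theta(A)
$$
is a probability density. Using $M^\top KM=\mathrm{Id}$, we have on $A$
$$
\log\frac{p_t}{p_0}=\int_0^1t^\top M^\top\nabla_vh(\theta,v+xMt)\,dx
=t^\top W-\tfrac12\|t\|^2+\int_0^1t^\top\varepsilon(v+xMt)\,dx .
$$
Take $\rho=\sup_{\|t'\|\le1}\|\varepsilon(v+Mt')\|$. Under $p_t$, the pair $(y,v')$ with $v'=v+Mt$ has the law $P_\theta(\cdot\mid A)$, and $\rho\le\sup_{\|t'\|\le2}\|\varepsilon(v'+Mt')\|$. By U3, Lemma 2 applies, so $W\overset d\to N(0,\mathrm{Id})$ given $A$. Choosing $A=\{U\le a\}$, coordinatewise, for each fixed $a\in\mathbb R^p$ gives
$$
(U,W)\overset d\to N(0,\mathrm{Id}).
$$

*Step 3: add the two errors.* Let $\tilde\xi(s)=(\theta_s,C\tilde v(\theta_s))$, so that $\hat\xi=\tilde\xi(\hat s)$. By Lemma 1,
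$$
\tilde\xi(0)-\xi=L\begin{bmatrix}0\\W\end{bmatrix},\qquad
\frac{\partial\tilde\xi}{\partial s^\top}=L(\theta_s)\begin{bmatrix}\Gamma(\theta_s)^{-1}B\\0\end{bmatrix}.
$$
By U1, $B^{-1}\Gamma(\theta_s)=\operatorname{chol}[\{B^\top J(\theta_s)B\}^{-1}]\overset p\to\mathrm{Id}$, uniformly for bounded $s$. Integrating from $0$ to $\hat s$ and using U2,
$$
L^{-1}(\hat\xi-\xi)=(U,W)+o_p(1). \tag{4}
$$
Condition U2 also gives $L\overset p\to0$ and $L^{-1}\hat L\overset p\to\mathrm{Id}$, which proves both limits in the theorem. Finally, (V) implies $\mathcal L^{-1}\hat L=\operatorname{chol}(\mathcal L^{-1}\hat V\mathcal L^{-\top})\overset p\to\mathrm{Id}$, and (N) follows. ∎

### B.4 Proof of Theorem 2

By H3, $Q^{-1}B=O(n^{-1/2})$. In particular, $B\to0$.

**(a) Condition U1.** We transfer moment bounds from the joint density to the marginal density by conditional expectation, in the spirit of Louis (1982) and Le Cam and Yang (1988).

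Let $f_s=f_{\theta+Qs}(y_i,w_i)$, for $s$ in a small fixed cube $\mathcal S$ centered at zero. A first derivative of $\log f_s$ in the $\gamma$-coordinates of $s$ is $m^{-1/2}$ times a sum of $m_i$ terms that are independent and centered given $w_i$. Its moments are bounded, by H2 and the Marcinkiewicz–Zygmund inequality. Higher derivatives in these coordinates are sums of $m_i$ terms with a factor of at most $m^{-1}$. Derivatives in the $\tau$-coordinates involve only the density of $w_i$, and mixed derivatives vanish. Each ratio $\partial^\nu f_s/f_s$ is a polynomial in these derivatives. Hence all its moments under $f_s$ are bounded, uniformly in $i$, $m$ and $s$.

On an interval of length $l$, we have $\sup|g|\le l^{-1}\int|g|+\int|g'|$. Applying this in each coordinate of $s$ gives
$$
\iint\sup_{\mathcal S}|\partial^\nu f_s|\,dy_i\,dw_i\le\text{const}\sum_{|\nu'|\le p}\int_{\mathcal S}\iint|\partial^{\nu+\nu'}f_s|\,dy_i\,dw_i\,ds=O(1). \tag{5}
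$$
We may therefore differentiate $\bar f_s=\int f_s\,dw_i$ under the integral sign, and
$$
\partial^\nu\bar f_s/\bar f_s=\mathrm E_{\theta+Qs}(\partial^\nu f_s/f_s\mid y_i).
$$
By Jensen's inequality, these ratios also have uniformly bounded moments.

Put $F_i(s)=\bar f_s/\bar f_0$, $A_i=\|\nabla F_i(0)\|+\|\nabla^2F_i(0)\|$ and $T_i=\sup_{\mathcal S}\|\nabla^3F_i\|$. Then $\mathrm EA_i^4=O(1)$, and $\mathrm ET_i=O(1)$ by (5). Consequently,
$$
\max_iA_i=O_p(n^{1/4}),\qquad \sum_iA_i^2=O_p(n),\qquad \sum_iT_i=O_p(n),\qquad \sum_iT_i^2=O_p(n^2).
$$
Taylor's formula now gives, uniformly for $\|s\|\le rn^{-1/2}$,
$$
\begin{aligned}
\max_i|F_i(s)-1|&=O_p(n^{-1/4}),\\
n^{-1}\textstyle\sum_i\|\nabla F_i(s)-\nabla F_i(0)\|^2&=O_p(n^{-1}),\\
n^{-1}\textstyle\sum_i\|\nabla^2F_i(s)-\nabla^2F_i(0)\|&=O_p(n^{-1/2}).
\end{aligned}
$$
By these bounds and the Cauchy–Schwarz inequality,
$$
\frac1nQJ(\theta+Qs)Q=\frac1n\sum_i\left\{\frac{\nabla F_i\nabla F_i^\top}{F_i^2}-\frac{\nabla^2F_i}{F_i}\right\}
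$$
is uniformly within $o_p(1)$ of its value at $s=0$. By Chebyshev's inequality, that value is $n^{-1}Q\mathcal JQ+O_p(n^{-1/2})$.

All these bounds are uniform when the true value $\theta$ is replaced by $\theta_t$, $\|t\|\le1$. It remains to compare $\mathcal J(\theta_t)$ with $\mathcal J$. The contribution of one cluster to $Q\mathcal J(\theta+Qs)Q$ is the integral of $\bar f_s$ times a polynomial in the ratios $\partial^\nu\bar f_s/\bar f_s$. The $s$-derivative of the integrand has the same form, so the contribution is uniformly Lipschitz in $s$. Thus $n^{-1}Q\{\mathcal J(\theta_t)-\mathcal J\}Q=O(n^{-1/2})$. Since $Q^{-1}B=O(n^{-1/2})$ and $B^\top\mathcal JB=\mathrm{Id}$, U1 follows.

**Conditions U2 and U3.** For a selected cluster $i$, the mode $\tilde w_i(\theta)=G_i\beta_2+\tilde v_i(\theta)$ is the root in $w$ of
$$
\Psi(\theta,w)=\frac1{m\phi}\sum_j\{y_{ij}-b'(x_{ij}^\top\beta_1+z_{ij}^\top w)\}z_{ij}+\frac1m\nabla\log g_\lambda(w-G_i\beta_2).
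$$
We have $w_i=O_p(1)$ and $m^{-1}\sum_j|y_{ij}|=O_p(1)$. By H1, the following hold uniformly on a ball of small fixed radius about the true $(\theta,w_i)$:

- the first and second derivatives of $\Psi$ are $O_p(1)$;
- $-\partial_w\Psi$ is positive definite, with inverse $O_p(1)$;
- $\partial_\tau\Psi=O_p(1/m)$, so that $(\partial_\theta\Psi)Q=O_p(m^{-1/2})$.

Chebyshev's inequality given $w_i$ shows that $\Psi(\theta,w_i)=O_p(m^{-1/2})$. By the third property, the same is true of $\Psi(\theta_s,w_i)$. Here and below, bounds are uniform in $\|s\|\le r$. Concavity and the second property then give $\tilde w_i(\theta_s)-w_i=O_p(m^{-1/2})$.

The matrix $K$ is block diagonal, with blocks $-m\,\partial_w\Psi$ evaluated at the modes. Therefore
$$
R=O_p(m^{-1/2}),\qquad R^{-1}=O_p(m^{1/2}),\qquad R^{-1}R(\theta_s)\overset p\to\mathrm{Id}.
$$
The $i$th block of $D$ differs from $-(\partial_w\Psi)^{-1}\partial_\theta\Psi$ by a bounded constant matrix. Hence $CD=O_p(1)$ and $C\{D(\theta_s)-D\}Q=O_p(m^{-1/2})$. By U1, $B^{-1}\Gamma(\theta_s)\overset p\to\mathrm{Id}$, so $Q^{-1}\Gamma(\theta_s)=O_p(n^{-1/2})$. Lemma 1 now gives $L\overset p\to0$ and
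$$
L^{-1}L(\theta_s)=\begin{bmatrix}\Gamma^{-1}\Gamma(\theta_s)&0\\R^{-1}C\{D(\theta_s)-D\}\Gamma(\theta_s)&R^{-1}R(\theta_s)\end{bmatrix}\overset p\to\mathrm{Id}, \tag{6}
$$
the lower left block being $O_p(n^{-1/2})$. This is U2.

Block diagonality also gives $M=C^\top R=O_p(m^{-1/2})$. For $\|t\|\le2$, the selected blocks of $v+Mt$ are thus within $O_p(m^{-1/2})$ of those of $\tilde v$. The Taylor remainder of $m\Psi$ there is $O_p(1)$, so $\varepsilon(v+Mt)=O_p(m^{-1/2})$ uniformly. This is U3.

**(b)** Let $L_0$ be $L$ with $\Gamma$ replaced by $B$, so that $L_0^{-1}L\overset p\to\mathrm{Id}$. By (4) and U2, the statistic equals $\omega^\top(U,W)+o_p(1)$, where $\omega=L_0^\top c/\|L_0^\top c\|$.

The unit vector $\omega$ depends only on the data of the selected clusters, and these clusters contribute $O_p(n^{-1/2})$ to $U$. Along any subsequence on which $\omega$ converges in distribution, $\omega$ and $U$ are therefore independent in the limit. Both are functions of $y$, so Step 2 of Section B.3 shows that $W$ is independent of the pair in the limit. Hence $\omega^\top(U,W)\overset d\to N(0,1)$ along the subsequence. Every subsequence contains such a subsequence, which proves (b).

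**(c)** Let $X_i\beta+Z_iv_i$ be the conditional mean of $y_i$. Then
$$
K_i=Z_i^\top Z_i/\phi+\Sigma^{-1},\qquad \tilde v_i=(Z_i^\top Z_i+\phi\Sigma^{-1})^{-1}Z_i^\top(y_i-X_i\beta).
$$
Moreover, $h=\ell-\frac12(v-\tilde v)^\top K(v-\tilde v)$ and $v-\tilde v\mid y\sim N(0,K^{-1})$, with $K$ non-random. Differentiate $h$ twice and take expectations. The terms linear in $v-\tilde v$ vanish. So $\mathcal I_\theta$ has the form (3), with $D$ replaced by $\bar D=\mathrm ED$ and $J$ replaced by $\mathcal J+\Delta$, where
$$
a^\top\Delta a=\mathrm E\{a^\top(D-\bar D)^\top K(D-\bar D)a\}+\tfrac12\operatorname{tr}(K^{-1}\partial_a^2K)
$$
and $\partial_a$ denotes differentiation in $\theta$ in the direction $a$.

The $\beta$-columns of $D_i$ are non-random. Its other columns have the form $-(Z_i^\top Z_i+\phi\Sigma^{-1})^{-1}\{\partial(\phi\Sigma^{-1})\}\tilde v_i$. They have $L^2$-norm $O(1/m)$, because $\tilde v_i=\mathrm E(v_i\mid y)$ has bounded second moment. For $a=Qs$ with $\|s\|\le1$, we also have $\partial_a^2K_i=O(1)$, while $K_i=O(m)$ and $K_i^{-1}=O(1/m)$. Each cluster thus contributes $O(1/m)$ to $a^\top\Delta a$, and $B^\top\Delta B=O(1/m)$.

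Put $\Gamma_*=\operatorname{chol}\{(\mathcal J+\Delta)^{-1}\}$, so that $B^{-1}\Gamma_*\to\mathrm{Id}$. As in (6), the diagonal blocks of $L^{-1}\mathcal L$ are $\Gamma^{-1}\Gamma_*\overset p\to\mathrm{Id}$ and $\mathrm{Id}$. Its lower left block is
$$
R^{-1}C(\bar D-D)\Gamma_*=O_p\{(mn)^{-1/2}\}.
$$
Hence $\mathcal L^{-1}\hat L\overset p\to\mathrm{Id}$, which gives (V). Theorem 1 then gives (N). ∎
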